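\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\End}{\mathop{\rm End}\nolimits}

\begin{document}

\begin{center}
\large Existence and non-existence of algorithms of polynomial length \\
for matrix multiplication with a prescribed finite group
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}\noindent
Burichenko proved that no algorithm of length $\leq23$ for $3\times3$
matrices is invariant under $A\times S_3$, where $A\cong S_4$ is an
irreducible group acting by conjugation. We ask how strong a theorem of
this kind can be for a finite irreducible group $A\leq GL(n,\C)$. If $A$ is
primitive, we show that an invariant algorithm of length $n^{O(1)}$ always
exists, and that length of order $n^4$ is sometimes necessary. If $A$ is
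induced from a primitive group of degree $N=n/s$, then length
$n^{O(1)}N^{\log_2N}$ suffices for $s=2$, and length
$n^{O(1)}N^{\frac32\log_2N}$ suffices for $s\geq3$. These two bounds are
attained, up to the polynomial factor, whenever $N\geq4$ is a power of~$2$.
In particular, Burichenko's group is the first member of a series of groups
which admit no algorithms of polynomial length. For real orthogonal $A$ the
factor $S_3$ changes the length by a factor of at most~$6$. The general
upper bounds use the classification of finite simple groups.

({\em MSC classification 68Q25, 20C}).
\end{abstract}

{\bf 1. Introduction.} The search for fast algorithms of matrix
multiplication becomes easier when a symmetry group is prescribed in
advance. This approach goes back to Burichenko~[3] and to Chiantini,
Ikenmeyer, Landsberg and Ottaviani~[4]. It led Grochow and Moore~[5] to
algorithms of length $n^3-n+1$ invariant under conjugation by $S_{n+1}$,
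and Ballard et al.~[6] to new algorithms of length $23$ for $n=3$.

A prescribed group may also exclude all short algorithms. Burichenko~[1,2]
proved that a certain group $S_4\times S_3$ admits no algorithm of length
$\leq23$ for $n=3$. Other restrictions for $n=3$ are given in [7] and, over
$\F_2$, in~[8]. In the present article we study how far such a result can
be pushed when $n$ grows. That is, how long can the shortest invariant
algorithm be?

We state the results in the language of tensors. Let $M=M_n(\C)$, and let
$$ \T=\sum_{1\leq i,j,k\leq n}e_{ij}\otimes e_{jk}\otimes e_{ki}\in
M\otimes M\otimes M. $$
This tensor is fixed by the transformations
$$ T(a,b,c)\colon x\otimes y\otimes z\mapsto axb^{-1}\otimes byc^{-1}
\otimes cza^{-1},\qquad a,b,c\in GL(n,\C), $$
and by the group $B\cong S_3$ generated by
$$ \rho(x\otimes y\otimes z)=y^t\otimes x^t\otimes z^t,\qquad
\sigma(x\otimes y\otimes z)=z\otimes x\otimes y. $$
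Together they generate the isotropy group $\Gamma$ of $\T$, see~[3]. An
algorithm, or a {\em decomposition}, is a finite set of nonzero
decomposable tensors with sum $\T$. Its {\em length} is its cardinality.
For a finite group $G$ acting by elements of $\Gamma$, let $l(G)$ be the
least length of a $G$-invariant decomposition.

A group $A\leq GL(n,\C)$ will always act by conjugation, that is, by the
transformations $T(a,a,a)$. If $A$ is real orthogonal, this action commutes
with $B$, and we obtain an action of $A\times B$. In [1,2], $A$ consists of
the signed permutation $3\times3$ matrices of determinant~$1$.

A finite linear or projective group is {\em primitive} if the space has no
direct decomposition into two or more nonzero summands permuted by the
group. We say that a finite irreducible group $A$ has {\em type} $(s,N)$ if
it permutes the summands of a decomposition $\C^n=V_1\oplus\dots\oplus V_s$,
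where $\dim V_i=N$ and the stabilizer of $V_1$ is primitive on $V_1$. Every
such group has a type (take $s$ maximal), and the primitive groups are
those of type $(1,n)$. All logarithms are to the base~$2$. Put
$$ e(1)=0,\qquad e(2)=1,\qquad e(s)=3/2\quad(s\geq3). $$

{\bf Theorem 1.} {\em There is an absolute constant $C$ such that every
finite irreducible group $A\leq GL(n,\C)$ of type $(s,N)$ satisfies
$$ l(A)\leq s^3N^{e(s)\log N+C}. $$
In particular, $l(A)\leq n^C$ for every finite primitive group $A$. If $A$
is real orthogonal, then $l(A)\leq l(A\times B)\leq6\,l(A)$.}
\smallskip

The numbers $e(s)$ cannot be decreased. Let $R_k\leq O(2^k,{\mathbb R})$ be
the real Clifford group (its definition is recalled in Section~7), and let
$A_{k,s}=R_k\wr S_s$ be the group of block monomial matrices with $s$
nonzero blocks from $R_k$.
\smallskip

{\bf Theorem 2.} {\em Let $k\geq0$, $s\geq1$, $N=2^k$ and $n=sN$. The group
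$A_{k,s}\leq O(n,{\mathbb R})$ is finite and irreducible over $\C$, and has
type $(s,N)$ if $k\ne1$.

1) If $s\geq2$, then $l(A_{k,s})\geq\frac18N^{e(s)(\log N+1)}$.

2) For $s=3$ this bound is sharp up to a constant factor. Thus, as
$k\to\infty$,
$$ l(A_{k,3}\times B)=\Theta\bigl(2^{3k(k+1)/2}\bigr)
=n^{\frac32\log n+O(1)}. $$

3) If $s=1$, then $2^{-24}n^4\leq l(A_{k,1})\leq n^4$.}
\smallskip

Since $R_0=\{\pm1\}$ and scalars act trivially, $A_{0,3}\times B$ acts as
the group $S_4\times S_3$ of [1,2]. So that group begins a series for which
all invariant algorithms have superpolynomial length. By Theorem~1, the
imprimitivity of the group is essential for this. Our estimates are
asymptotic, and they do not improve the number $23$ for $n=3$.

The only general upper bound that we know of in the literature comes from
averaging an arbitrary algorithm over the group~[6, \S4.1]. This multiplies
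the length by the order of the group, which can be $(n+1)!$ even in the
primitive case~[10]. We know of no earlier superpolynomial lower bound for
invariant decompositions of $\T$. For the determinant, in the different
model of symmetric circuits, Dawar and Wilsenach~[9] showed that symmetry
can make an easy problem hard.

Several ingredients are borrowed. The idea of examining the short orbits on
decomposable tensors is that of~[1]. Decompositions of $\T$ are built from
symmetric configurations of vectors in~[5]. The reduction in Section~4 is
the usual one for Jordan-type theorems, cf.~[10,11]. For simple groups we
rely on the character level theory of Guralnick, Larsen and Tiep~[12,13]
and on an estimate of Larsen and Shalev~[14].

Theorem 1 is proved in Sections 2--6. Theorem 2 is proved in Sections 7--9,
without the classification of finite simple groups.

{\bf Remark.} By Theorem 2, the constant in Theorem 1 satisfies $C\geq4$.
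We do not know the best exponent for primitive groups.
\medskip

{\bf 2. The theorem on invariant sets of lines.} Let a finite group $K$ act
on a space $V$, linearly or projectively. Denote by $\mu(K,V)$ the least
cardinality of a $K$-invariant set of lines (one-dimensional subspaces)
which spans $V$. Put
$$ \nu(K,V)=\mu(K,\End V), $$
where $K$ acts on $\End V$ by conjugation. The latter action is always
linear. A module is {\em monomial} if it has a basis whose lines are
permuted by the group.
\smallskip

{\bf Lemma 3.} {\em 1) If $H\leq K$, then $\mu(K,V)\leq|K:H|\,\mu(H,V)$. In
particular, $\mu(K,V)\leq|K|\dim V$.

2) For $\C K$-modules $V$ and $V'$ we have
$$ \mu(K,V)\leq\mu(K,V\oplus V')\leq\mu(K,V)+\mu(K,V'). $$
So $\mu(K,V)\leq m$ if $V$ is a summand of a monomial module of
dimension~$m$.

3) If $K\leq PGL(V)$ is nilpotent, then $\mu(K,V)=\dim V$.}
\smallskip

{\bf Proof.} For 1), take the union of the translates of an $H$-invariant
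set. For 2), project a set of lines to $V$, or take the union of two sets.
In 3), the preimage of $K$ in $SL(V)$ is a finite nilpotent group, and all
its modules are monomial. \hfill $\square$
\smallskip

The following statement is the main step towards Theorem~1. Its first part
is the essential one.
\smallskip

{\bf Theorem 4.} {\em There is an absolute constant $C_0\geq1$ such that,
for every finite primitive group $K\leq PGL(V)$ with $\dim V=N$,

1) $\nu(K,V)\leq N^{C_0}$;

2) $\mu(K,V)\leq N^{\frac12\log N+C_0}$.}
\medskip

{\bf 3. Construction of invariant decompositions.} Here we deduce Theorem~1
from Theorem~4.

It is enough to construct invariant {\em multisets} of decomposable tensors
with sum $\T$. Indeed, after adding up proportional members and deleting
zeros we obtain an invariant decomposition which is no longer. For example,
let $H\leq G$. Take the tensors $gw/|G:H|$, where $w$ runs over an
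$H$-invariant decomposition and $g$ over representatives of $G/H$. This
shows that
$$ l(H)\leq l(G)\leq|G:H|\,l(H), \eqno(1) $$
and proves the last assertion of Theorem~1.

By a {\em frame} in a Hermitian space we mean a finite family of vectors
$u$ with $\sum uu^\ast=1$. A sesquilinear expression in $u$ has the same
sum over any frame as over an orthonormal basis. A frame is {\em invariant}
under a unitary group if the group permutes its vectors up to factors of
modulus~$1$.

A finite unitary group $H$ on $V$ has an invariant frame of size
$\mu(H,V)$. To see this, choose a unit vector $u$ on each line of an
invariant spanning set. The operator $\Phi=\sum uu^\ast$ is positive
definite and commutes with $H$, so the vectors $\Phi^{-1/2}u$ form an
invariant frame.
\smallskip

{\bf Proposition 5.} {\em Let a finite group $A\leq GL(n,\C)$ transitively
permute the summands of $\C^n=V_1\oplus\dots\oplus V_s$. Let $H$ be the
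stabilizer of $V_1$, and put $\mu=\mu(H,V_1)$, $\nu=\nu(H,V_1)$. Then}
$$ l(A)\leq s\nu^2+3s(s-1)\nu\mu^2+s(s-1)(s-2)\mu^3. $$

{\bf Proof.} Average over $A$ a Hermitian inner product for which the $V_i$
are orthogonal. Conjugation of $A$ does not change $l(A)$, so we may assume
that $A$ is unitary and that the $V_i$ are coordinate subspaces. Then $M$
is the sum of the blocks $M_{ij}={\rm Hom}(V_j,V_i)$, and
$$ \T=\sum_{1\leq i,j,k\leq s}\T_{ijk},\qquad
\T_{ijk}\in M_{ij}\otimes M_{jk}\otimes M_{ki}. $$
Equip $M$ with the inner product ${\rm tr}(xy^\ast)$. If $U_i$ is a frame
in $V_i$ for each $i$, and $X$, $Y$ are frames in $M_{ij}$, $M_{jk}$, then
$$ \T_{ijk}=\sum_{u\in U_i,\ v\in U_j,\ w\in U_k}uv^\ast\otimes
vw^\ast\otimes wu^\ast, \eqno(2) $$
$$ \T_{ijk}=\sum_{x\in X,\ y\in Y}x\otimes y\otimes(xy)^\ast. \eqno(3) $$
Both formulae are clear for the standard bases. They hold in general
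because the summands are sesquilinear in each variable. Note also that a
summand is unchanged when a variable is multiplied by a number of
modulus~$1$.

Choose $H$-invariant frames $U_1$ in $V_1$ and $X_1$ in $M_{11}$, of sizes
$\mu$ and $\nu$. Move them by elements of $A$ to frames $U_i$ in $V_i$ and
$X_i$ in $M_{ii}$. Now decompose the tensors $\T_{ijk}$ as follows.
\begin{itemize}
\item For $\T_{iii}$ use (3) with $X=Y=X_i$.
\item For $\T_{iij}$, $i\ne j$, use (3) with $X=X_i$ and
$Y=\{uv^\ast\mid u\in U_i,\ v\in U_j\}$. Apply $\sigma$ and $\sigma^2$ to
get decompositions of $\T_{jii}$ and $\T_{iji}$.
\item For distinct $i,j,k$ use (2).
\end{itemize}
The group $A$ permutes the resulting terms, and their number is as stated.
\hfill $\square$
\smallskip

The three coefficients in Proposition 5 add up to $s^3$. The last one
vanishes for $s\leq2$, and the second one vanishes for $s=1$. So Theorem~4
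implies Theorem~1, with $C=3C_0$.

{\bf Remark.} It also follows that
$l(G)\leq6\,n^{\frac32\log n+C}$ for {\em every} finite $G\leq\Gamma$. So no
finite group exceeds the example in part 2) of Theorem~2 by more than a
polynomial factor. Indeed, if $K\leq PGL(V)$ permutes the summands of
$V=\bigoplus V_i$, with stabilizers $K_i$, then
$\mu(K,V)\leq\sum\mu(K_i,V_i)$. The function $N^{\frac12\log N+C_0}$ is
superadditive, so by induction part 2) of Theorem~4 holds without
primitivity. By (1), at the cost of a factor $6$ we may assume that $G$
consists of transformations $T(a,b,c)$. Its three projections to
$PGL(n,\C)$ can be made unitary by conjugation. It remains to apply (2) to
three frames in $\C^n$, one invariant under each projection.
\medskip

{\bf 4. Beginning of the proof of Theorem 4.} In this section we reduce the
theorem to almost simple groups. The next lemma is standard.
\smallskip

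{\bf Lemma 6.} {\em Let a finite group $K\leq PGL(V)$ have an irreducible
normal elementary abelian $p$-subgroup $L$. Then $N=\dim V=p^j$ for some
$j$, and commutators in $GL(V)$ make $L$ a symplectic space of dimension
$2j$ over $\F_p$. We have $\nu(K,V)=N^2$. If a maximal isotropic subspace
of $L$ has $K$-orbit of length $m$, then $\mu(K,V)\leq mN$.}
\smallskip

{\bf Proof.} The commutator form is nondegenerate by Schur's lemma. The
elements of $L$ are lines in $\End V$, and $K$ permutes them. They span
$\End V$ by Burnside's theorem. They are independent, because $L$ acts on
them by distinct characters. So $|L|=N^2=\nu(K,V)$.

The elements of a maximal isotropic subspace span a commutative semisimple
subalgebra of dimension $N$. Such an algebra has exactly $N$ common
eigenlines, and they span $V$. Take these lines for all subspaces in the
orbit. \hfill $\square$
\smallskip

We prove Theorem 4 by induction on $N$. The case $N=1$ is trivial. Both
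bounds, as functions $f$ of $N$, satisfy $f(N_1)f(N_2)\leq f(N_1N_2)$.

Let $N>1$, and let $L$ be a minimal normal subgroup of $K$. Since $K$ is
primitive, $V$ is a homogeneous module for the preimage of $L$ in $SL(V)$.
So $V=W\otimes W'$, where this preimage is irreducible on $W$ and trivial
on $W'$, and $\dim W>1$. The group $K$ normalizes $\End W\otimes1$, and so
lies in $PGL(W)\times PGL(W')$. It is primitive on both factors, since a
direct decomposition of a factor gives one of $V$. Taking tensor products
of lines, we get
$$ \mu(K,V)\leq\mu(K,W)\mu(K,W'),\qquad
\nu(K,V)\leq\nu(K,W)\nu(K,W'). $$
If $\dim W'>1$, we are done by induction. So assume that $L$ is
irreducible.

If $L$ is abelian, we apply Lemma~6. The number of maximal isotropic
subspaces is $\prod_{i=1}^j(p^i+1)<3p^{j(j+1)/2}$. Hence
$\mu(K,V)\leq3N^{(j+3)/2}$, where $j\leq\log N$, and both bounds hold.

Next let $L=L_1\times\dots\times L_r$, where $r>1$ and the $L_i$ are
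nonabelian simple. Their preimages in $GL(V)$ commute, because the
commutator map $L_i\times L_j\to\C^\ast$ is bimultiplicative and $L_i$ is
perfect. Therefore $V=W_1\otimes\dots\otimes W_r$, where $L_i$ spans
$\End W_i$. The group $K$ permutes these algebras transitively, and each
$g\in K$ is a tensor product of isomorphisms $W_i\to W_{g(i)}$, determined
up to scalars.

Let $K_1=N_K(L_1)$. A $K_1$-invariant set of lines in $W_1$ or in
$\End W_1$ is carried by $K$ to a well-defined set in each factor. The
tensor products of these lines form a $K$-invariant set. The same applies
to a direct decomposition of $W_1$. Thus $K_1$ is primitive on $W_1$, and
$$ \mu(K,V)\leq\mu(K_1,W_1)^r,\qquad \nu(K,V)\leq\nu(K_1,W_1)^r. $$
Again we are done by induction. Neither induction step changes $C_0$.

There remains the case where $L=S$ is nonabelian simple and irreducible.
By the same commutator argument and Schur's lemma, $C_K(S)=1$, so
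$S\leq K\leq{\rm Aut}\,S$. We keep this assumption in Sections 5 and~6. As
$N\geq2$, part 1) of Lemma~3 allows us to disregard any finite set of
groups $S$ by increasing $C_0$. The orders, outer automorphism groups and
Schur multipliers of simple groups are taken from~[17, Ch.~5].
\medskip

{\bf 5. The case of a classical group.} Let $S$ be a simple classical group
over $\F_q$ whose natural module has dimension $d$. We use the following
weak form of the Landazuri--Seitz bounds~[16]. If $d\geq10$, then the degree
$N$ of a nontrivial complex projective representation of $S$ satisfies
$$ N\geq q^{d/2-1}\ \text{ if $S$ is symplectic and $q$ is odd},\qquad
N\geq q^{d-4}\ \text{ otherwise}. \eqno(4) $$

In this section $d\geq100$. Then $|K:S|\leq2d\log q\leq N^{O(1)}$, so by
Lemma~3 we may assume that $K=S$. Let $\widehat S$ be the corresponding
group $SL_d(q)$, $SU_d(q)$, $Sp_d(q)$ or $\Omega^\varepsilon_d(q)$, where
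$d$ is even in the last case if $q$ is even. Every projective
representation of $S$ lifts to $\widehat S$, unless $S$ is orthogonal.

For $g\in\widehat S$ let $\delta(g)$ be the dimension of $\ker(g-1)$ on the
natural module (over $\F_{q^2}$ in the unitary case). Put
$$ \tau(g)=q^{\delta(g)},\qquad \zeta(g)=(-1)^d(-q)^{\delta(g)}. $$
We call the following characters {\em basic}:
\begin{itemize}
\item $\tau$ for $SL_d(q)$ and for $\Omega^\varepsilon_d(q)$;
\item $\zeta$ for $SU_d(q)$;
\item $\tau$ and $\zeta$ for $Sp_d(q)$ with $q$ even;
\item the two reducible Weil characters $\omega$, $\omega^\ast$ of degree
$q^{d/2}$ for $Sp_d(q)$ with $q$ odd.
\end{itemize}
The {\em level} of an irreducible character $\chi$ of $\widehat S$ is the
least $j$ such that $\chi$ occurs in a product of $j$ basic characters.
This is the definition in [12, \S1] and [13, Definition 3.2], since
$\zeta=\tau$ on $\Omega^\varepsilon_d(q)$ by [13, Lemma 3.3].
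\smallskip

{\bf Lemma 7.} {\em If $d\geq100$ and $\chi$ has level $j$, then
$q^{dj}\leq\chi(1)^{12}$.}
\smallskip

{\bf Proof.} We may assume that $j\geq1$. For the linear and unitary
groups, [12, Lemma 2.2 and Theorem 1.2] give $j\leq d$ and
$$ \chi(1)\geq\frac{q^{j(d-j)}}{2(q+1)};\qquad
\chi(1)\geq\frac23\,q^{d^2/4-3}\ \text{ if }j\geq d/2. $$
So $\chi(1)\geq q^{jd/2-3}$ for $j\leq d/2$, and $\chi(1)\geq q^{jd/4-4}$
for $j\geq d/2$. Both exponents exceed $jd/12$.

For the other groups put $h=\lfloor(j+2)/3\rfloor\geq j/3$, and use
[13, Lemma 3.4 and Theorem 1.5]. For $Sp_d(q)$ with $q$ odd they give
$j\leq d+1$ and $\chi(1)\geq q^{h(d-h-1)/2}$. In the remaining cases they
give $j\leq d/2+1$ and $\chi(1)\geq q^{h(d-2h-2)}$. Thus $h\leq d/3+1$ or
$h\leq d/6+1$, respectively, and in both cases
$\chi(1)\geq q^{hd/4}\geq q^{jd/12}$. \hfill $\square$
\smallskip

Now we can bound $\nu$. A basic character $\theta$ need not be monomial,
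but {\em $\theta\overline\theta$ is always a permutation character of
degree at most $q^{2d}$}. Indeed, $|\omega|^2=|\omega^\ast|^2=\tau$ counts
the fixed vectors~[13, Proposition 3.1]. The function
$|\tau|^2=|\zeta|^2=q^{2\delta(g)}$ counts the fixed vectors in the unitary
case, and the fixed ordered pairs of vectors in the other cases.

Suppose that $S$ is not orthogonal. Let $\chi$ be the character of
$\widehat S$ on $V$, and let $j$ be its level. Then $\chi$ occurs in a
product $\theta_1\cdots\theta_j$ of basic characters. So $\End V$, whose
character is $\chi\overline\chi$, is a summand of the permutation module
with character $\prod\theta_i\overline\theta_i$. Lemmas 3 and 7 give
$$ \nu(S,V)\leq q^{2dj}\leq N^{24}. $$

If $S$ is orthogonal, we decompose the $\widehat S$-module $\End V$ into
irreducible summands. A summand $Y$ of level $j$ occurs in the permutation
character $\tau^j$, whence $\mu(S,Y)\leq q^{dj}\leq(\dim Y)^{12}$. Adding
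these inequalities, we again obtain $\nu(S,V)\leq N^{24}$.

It remains to bound $\mu$. Put $\xi=\log N$. First let $\widehat S=Sp_{2m}(q)$
with $q$ odd, and let $P$ be the stabilizer of a maximal isotropic
subspace. Then $|\widehat S:P|<3q^{m(m+1)/2}$. In the Schr\"odinger model of
a Weil representation, $P$ acts on functions on $\F_q^m$ by linear
substitutions and multiplications by functions~[18]. So $\omega$ and
$\omega^\ast$ are monomial on $P$, and $\mu(P,V)\leq q^{dj/2}\leq N^6$. By
(4), $(m-1)\log q\leq\xi$, whence $m(m+1)\log q\leq\xi^2+4\xi$. Therefore
$$ \mu(S,V)\leq|\widehat S:P|\,N^6\leq3N^{\xi/2+8}. $$

In the other cases let $P$ be a Sylow subgroup of $S$ for the prime
dividing $q$. The order formulae give $|S:P|<3q^{d(d+1)/2}$. By (4),
$(d-4)\log q\leq\xi$, whence $d(d+1)\log q\leq\xi^2+10\xi$. As $P$ is
nilpotent, Lemma~3 yields
$$ \mu(S,V)\leq|S:P|\,N\leq3N^{\xi/2+6}. $$
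Thus Theorem 4 holds for the classical groups with $d\geq100$.
\medskip

{\bf 6. The other simple groups.} The sporadic groups may be disregarded.
Let $S$ be an exceptional group of Lie type over $\F_q$, or a classical
group with $d<100$. Then $|{\rm Aut}\,S|\leq q^{O(1)}$. With finitely many
exceptions, $N\geq(q-1)/2$ by~[16]. So $|K|\leq N^{O(1)}$, and part 1) of
Lemma~3 gives both bounds.

Finally, let $S$ be the alternating group of large degree $d$. Then
$|K:S|\leq2$, and we may assume that $K=S$. For a partition $\lambda$ of
$d$, let $f_\lambda$ be the dimension of the corresponding irreducible
module of the symmetric group. Let $a_i=\lambda_i-i$ and
$b_i=\lambda'_i-i$ be the arms and legs of the diagonal boxes of $\lambda$.
Larsen and Shalev [14, Theorem 2.2] proved that
$$ \frac{(d-1)!}{\prod_ia_i!\,b_i!}\leq f_\lambda^{1+o(1)}\qquad
(d\to\infty) $$
uniformly in $\lambda$; see also [15, Theorem 1.5]. We take $d$ so large
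that the exponent is at most~$2$.

Build the diagram of $\lambda$ by adding, for $i=1,2,\ldots$, the $i$-th
diagonal box, then its arm, and then its leg. The arms are horizontal
strips and the legs are vertical strips. By Pieri's rules, the module
corresponding to $\lambda$ occurs in the module induced from the linear
character of $\prod_i(S_{a_i}\times S_{b_i})$ which is trivial on each
$S_{a_i}$ and is the sign on each $S_{b_i}$. This monomial module has
dimension $d!/\prod a_i!\,b_i!\leq df_\lambda^2$.

A nontrivial irreducible $S$-module $Y$ has dimension at least $d-1$. It
occurs in the restriction of the module corresponding to some $\lambda$
with $f_\lambda\leq2\dim Y$. Hence $\mu(S,Y)\leq8(\dim Y)^3$. By Lemma~3
this inequality extends to all $\C S$-modules $Y$. In particular,
$\nu(S,V)\leq8N^6$, and $\mu(S,V)\leq8N^3$ if $V$ comes from a linear
representation of $S$.

Otherwise $V$ is a faithful module of the double cover of $S$, and
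$N\geq2^{\lfloor(d-2)/2\rfloor}$ by Schur's theorem on spin
representations~[19]. Then $d=O(\xi)$, where $\xi=\log N$, and
$$ \log\mu(S,V)\leq\log(d!\,N)=O(\xi\log\xi)\leq\xi^2/2+O(\xi). $$
This finishes the proof of Theorem 4, and so of Theorem 1.
\medskip

{\bf 7. The groups $R_k$ and $A_{k,s}$.} Let $N=2^k$. Identify $\C^N$ with
the space of functions on $\F_2^k$. For $a,b\in\F_2^k$ put
$$ (X_a\psi)(v)=\psi(v+a),\qquad (Z_b\psi)(v)=(-1)^{b\cdot v}\psi(v). $$
The matrices $\pm X_aZ_b$ form an irreducible group $E$. The {\em real
Clifford group} $R=R_k$ is the normalizer of $E$ in $O(N,{\mathbb R})$. The
space $W=E/\{\pm1\}=\F_2^{2k}$ carries the quadratic form
$Q(a,b)=a\cdot b$, whose polar form $\langle\,,\rangle$ is the commutator
form. Conjugation identifies $R/E$ with the orthogonal group
$\Sigma=O^+_{2k}(2)$ of $Q$; see~[20, \S2].

The group $A_{k,s}$ is irreducible, because it transitively permutes $s$
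pairwise non-isomorphic irreducible $R^s$-modules. To find its type, we
check that $R$ is primitive for $k\geq2$ (for $k=0$ this is trivial).
Suppose that $R$ permutes $r$ direct summands, where $1<r\leq N$. The
abelian group $W$ is transitive on them. So the kernel of its action is a
nonzero proper $\Sigma$-invariant subspace. By Witt's theorem, $\Sigma$ has
two orbits on $W\setminus\{0\}$. Adding zero to them gives sets of sizes
$2^{k-1}(2^k+1)$ and $2^{k-1}(2^k-1)+1$. Neither is a power of $2$, a
contradiction.

Put $m=2^{k(k+1)/2}$. The space $W$ has
$\prod_{i=0}^{k-1}(2^i+1)\leq5\cdot2^{k(k-1)/2}$ maximal totally singular
subspaces. So Lemma~6 gives $\nu(R,\C^N)=N^2$ and $\mu(R,\C^N)\leq5m$.
Since $N^2\leq2m$, Proposition~5 yields
$$ l(A_{k,1})\leq N^4,\qquad
l(A_{k,3})\leq3N^4+18N^2(5m)^2+6(5m)^3=O(m^3). $$
Together with (1), this proves the upper bounds in Theorem~2.

For the lower bounds we show that every decomposition of $\T$ has a term
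with a long orbit. We shall use the minimum distance of the second order
Reed--Muller code~[21, Ch.~13]:
\smallskip

$(\ast)$ {\em A nonzero polynomial function of degree $\leq2$ on an affine
space over $\F_2$ is nonzero on at least a quarter of the points.}
\medskip

{\bf 8. Long orbits. The case $s\geq2$.} Let $D$ be the group of diagonal
matrices with entries $(-1)^{f(v)}$, where $f\colon\F_2^k\to\F_2$ has degree
$\leq2$ and $f(0)=0$. Then $|D|=m$. Also $D\leq R$, because $f(v+a)+f(v)$
is an affine function of $v$. The plan is to find a point of the orbit on
which several copies of $D$ act almost freely.
\smallskip

{\bf Lemma 8.} {\em If $I\subseteq\F_2^k$ and $|I|>2N/3$, then at most two
elements of $D$ have constant diagonal on $I$.}
\smallskip

{\bf Proof.} Subtracting the constant, we identify these elements with the
functions of degree $\leq2$ which vanish on $I$. The latter form a vector
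space. Suppose it contains independent functions $f$ and $g$. By $(\ast)$,
each of $f$, $g$, $f+g$ is nonzero on at least $N/4$ points. At any point
at most two of them are nonzero. So $N-|I|\geq3N/8>N/3$, a contradiction.
\hfill $\square$
\smallskip

{\bf Lemma 9.} {\em Let $\psi_1,\ldots,\psi_r\in\C^N$ be not all zero.
Suppose that no element of $R$, applied to all of them, increases their
total number of nonzero coordinates. Then some $\psi_j$ has more than
$2N/3$ nonzero coordinates.}
\smallskip

{\bf Proof.} Let $a\ne0$. Choose $b$ with $a\cdot b=1$, and put $J=X_aZ_b$.
Then $J^2=-1$ and $J^t=-J$, so $g=(1+J)/\sqrt2$ is orthogonal. For $P\in E$
we have $gPg^{-1}=P$ or $JP$, according as $P$ commutes or anticommutes
with $J$. Hence $g\in R$. On each pair of coordinates $\{v,v+a\}$ it acts
as a rotation through $\pm\pi/4$.

For $i=1,2$, count the pairs $\{v,v+a\}$ on which $\psi_j$ has exactly $i$
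nonzero coordinates, and let $p_i(a)$ be the sum of these counts over $j$.
Under $g$, a pair of the first kind gains a nonzero coordinate, and a pair
of the second kind loses at most one. So $p_1(a)\leq p_2(a)$.

Let $\psi_j$ have $n_j$ nonzero coordinates. Summing over all $a\ne0$, we
get
$$ \sum_jn_j(N-n_j)\leq\sum_jn_j(n_j-1)/2. $$
Hence $N-n_j\leq(n_j-1)/2$ for some $j$ with $n_j>0$. That is,
$3n_j\geq2N+1$. \hfill $\square$
\smallskip

Let $s\geq3$, and take an $A_{k,s}$-invariant decomposition. We write
$x_{ij}$ for the $N\times N$ blocks of a matrix $x$. As $\T_{123}\ne0$, some
term $w=x\otimes y\otimes z$ has nonzero blocks $x_{12}$, $y_{23}$ and
$z_{31}$. An element $(g_1,g_2,g_3)$ of $R^3\leq A_{k,s}$ takes them to
$$ g_1x_{12}g_2^t,\qquad g_2y_{23}g_3^t,\qquad g_3z_{31}g_1^t. $$
Choose $w$ in its $R^3$-orbit so that these three blocks have the largest
total number of nonzero entries.

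The element $(g_1,1,1)$ applies $g_1$ to the columns of $x_{12}$ and to the
transposed rows of $z_{31}$, and does not change $y_{23}$. By Lemma~9, one
of these columns or rows has a support $I$ with $|I|>2N/3$.

Suppose that $(d_1,d_2,d_3)\in D^3$ fixes $w$. Then $d_1x_{12}d_2$ is
proportional to $x_{12}$, and $d_3z_{31}d_1$ is proportional to $z_{31}$.
Since the $d_i$ are diagonal, the diagonal of $d_1$ is constant on $I$. By
Lemma~8 there are at most two possibilities for $d_1$. In the same way,
there are at most two for each of $d_2$ and $d_3$. So the orbit of $w$ has
length at least $m^3/8=\frac18N^{\frac32(\log N+1)}$.

For $s=2$, take a term with $x_{12}\ne0$, and maximize the number of nonzero
entries of $x_{12}$ over its $R^2$-orbit. Apply Lemma~9 to the columns of
$x_{12}$ and, separately, to its rows. As above, the stabilizer of the term
in $D^2$ has order at most $4$. So its orbit has length at least
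$m^2/4=\frac14N^{\log N+1}$. This proves parts 1) and 2) of Theorem~2.
\medskip

{\bf 9. Long orbits. The case $s=1$.} Now $n=N$. The lower bound in part 3)
is trivial for $k\leq4$, so let $k\geq5$.
\smallskip

{\bf Lemma 10.} {\em Let $U\subset W$ be a subspace of dimension $j$. The
$\Sigma$-orbit of $U$ has length at least $2^{-7}N^2$ if $j=1$ or $j=2k-1$,
and at least $2^{-24}N^4$ if $2\leq j\leq2k-2$.}
\smallskip

{\bf Proof.} Passing to $U^\perp$ if necessary, assume that $j\leq k$. Put
$r=\min(j,4)$, and choose independent $u_1,\ldots,u_r\in U$. By Witt's
theorem, the orbit of this tuple consists of all independent tuples
$(u'_1,\ldots,u'_r)$ with the same values of $Q$ and $\langle\,,\rangle$.

Choose the $u'_i$ one at a time. The conditions on $\langle u'_i,u'_h\rangle$,
$h<i$, define an affine subspace of codimension at most $3$. Its dimension
exceeds $k$, so its direction is not totally isotropic, and $Q$ is not
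constant on it. By $(\ast)$, at least $N^2/32$ of its points have the
required value of $Q$. Independence excludes at most $8$ of them, which
leaves at least $N^2/64$.

So the orbit of the tuple has length at least $(N^2/64)^r$. A translate of
$U$ contains at most $2^{jr}$ tuples. Hence $U$ has at least
$(N^2/64)^r2^{-jr}$ translates. For $j=1,2,3$ this number is $2^{-7}N^2$,
$2^{-16}N^4$ and $2^{-27}N^6$, respectively. For $j\geq4$ it is at least
$2^{-24}N^4$, because $2^j\leq N$. \hfill $\square$
\smallskip

For $u=(a,b)\in W$ put $P_u=X_aZ_b$. The matrices $P_u/\sqrt N$ form an
orthonormal basis of $M$. For $x\in M$ let $I(x)\subseteq W$ be the support
of $x$ in this basis. By (3),
$$ \T=N^{-2}\sum_{u,v\in W}P_u\otimes P_v\otimes(P_uP_v)^\ast. $$
Fix independent $u,v\in W$. Every decomposition then has a term
$x\otimes y\otimes z$ with $u\in I(x)$ and $v\in I(y)$.

Let $K=R/\{\pm1\}$. Let $H\leq K$ be the common stabilizer of the lines
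$\C x$ and $\C y$, and let $\overline H$ be its image in $\Sigma$. It is
enough to show that $|K:H|\geq2^{-24}N^4$.

Let $U$ be the span of all differences of two elements of $I(x)$ and all
differences of two elements of $I(y)$. Conjugation by $P_w$ multiplies
$P_{u'}$ by $(-1)^{\langle w,u'\rangle}$. Therefore $H\cap W=U^\perp$, and
$$ |K:H|=|U|\cdot|\Sigma:\overline H|. $$
The group $\overline H$ preserves $I(x)$ and $I(y)$. So it preserves $U$,
and also the span $U'=U+\F_2u+\F_2v$ of $I(x)\cup I(y)$.

If $\dim U\leq1$, then $\dim U'$ is $2$ or $3$, and we apply Lemma~10 to
$U'$. If $2\leq\dim U\leq2k-2$, we apply it to $U$. If $\dim U=2k-1$, it
gives $|K:H|\geq(N^2/2)\cdot2^{-7}N^2$.

Finally, let $U=W$. Then $H\cap W=1$, so $\overline H\cong H$ embeds in
$PGL(N,\C)$. By (4), a nontrivial projective representation of the simple
group $\Omega=\Omega^+_{2k}(2)\leq\Sigma$ has degree at least $N^2/16>N$.
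Hence $\overline H\cap\Omega$ is a proper subgroup of $\Omega$. Applying (4)
to the permutation representation on its cosets, we get
$$ |\Sigma:\overline H|\geq|\Omega:\overline H\cap\Omega|\geq N^2/16. $$
So $|K:H|\geq N^4/16$. This finishes the proof of Theorem~2.

{\bf Remark.} Each lower bound in Sections 8 and 9 used only the
nonvanishing of one coordinate of $\T$. So the same bounds hold for
invariant decompositions of all tensors sufficiently close to $\T$, that
is, for invariant approximate algorithms.
\medskip

\begin{center}\textbf{References}\end{center}
\medskip

1. Burichenko V.P., Non-existence of a short algorithm for multiplication
of $3\times3$ matrices with group $S_4\times S_3$ // Trudy Instituta
Matematiki. 30:1--2 (2022), 99--116. See also arXiv: 2211.03404.

2. Burichenko V.P., Non-existence of a short algorithm for multiplication
of $3\times3$ matrices with group $S_4\times S_3$, II // arXiv: 2211.04032,
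2022.

3. Burichenko V.P., Symmetries of matrix multiplication algorithms. I //
arXiv: 1508.01110, 2015.

4. Chiantini L., Ikenmeyer C., Landsberg J.M., Ottaviani G., The geometry
of rank decompositions of matrix multiplication I: $2\times2$ matrices //
Experimental Mathematics. 28:3 (2019), 322--327.

5. Grochow J.A., Moore C., Matrix multiplication algorithms from group
orbits // arXiv: 1612.01527, 2016.

6. Ballard G., Ikenmeyer C., Landsberg J.M., Ryder N., The geometry of rank
decompositions of matrix multiplication II: $3\times3$ matrices // J. Pure
Appl. Algebra. 223:8 (2019), 3205--3224. See also arXiv: 1801.00843.

7. Burichenko V.P., On automorphism group of a possible short algorithm for
multiplication of $3\times3$ matrices // arXiv: 2211.06485, 2022.

8. Yang J., Ruling out low-rank matrix multiplication tensor decompositions
with symmetries via SAT // arXiv: 2402.01011, 2024.

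9. Dawar A., Wilsenach G., Lower bounds for symmetric circuits for the
determinant // Proceedings of ITCS 2022.

10. Collins M.J., Bounds for finite primitive complex linear groups //
J. Algebra. 319 (2008), 759--776.

11. Weisfeiler B., On the size and structure of finite linear groups //
arXiv: 1203.1960.

12. Guralnick R.M., Larsen M., Tiep P.H., Character levels and character
bounds // Forum Math. Pi. 8 (2020), e2. Numbering follows the preprint
arXiv: 1708.03844.

13. Guralnick R.M., Larsen M., Tiep P.H., Character levels and character
bounds for finite classical groups // Invent. Math. 235 (2024), 151--210.
Numbering follows the preprint arXiv: 1904.08070.

14. Larsen M., Shalev A., Characters of symmetric groups: sharp bounds and
applications // Invent. Math. 174 (2008), 645--687.

15. Teyssier L., Th\'evenin P., Characters of symmetric groups: sharp
bounds on virtual degrees and the Witten zeta function // arXiv: 2411.04347.

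16. Landazuri V., Seitz G.M., On the minimal degrees of projective
representations of the finite Chevalley groups // J. Algebra. 32 (1974),
418--443.

17. Kleidman P., Liebeck M., The Subgroup Structure of the Finite Classical
Groups. Cambridge University Press, 1990.

18. G\'erardin P., Weil representations associated to finite fields //
J. Algebra. 46 (1977), 54--101.

19. Schur I., \"Uber die Darstellung der symmetrischen und der
alternierenden Gruppe durch gebrochene lineare Substitutionen // J. Reine
Angew. Math. 139 (1911), 155--250.

20. Nebe G., Rains E.M., Sloane N.J.A., The invariants of the Clifford
groups // Designs, Codes and Cryptography. 24 (2001), 99--122.

21. MacWilliams F.J., Sloane N.J.A., The Theory of Error-Correcting Codes.
North-Holland, 1977.

\end{document}
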